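# How Many Layers Must a Linear GNN Keep in Dynamic Node Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic node classification, the best depth of a graph convolutional network (GCN) can change between timesteps. Ito, Koutra and Wiens (2025) relate this depth to dynamic homophily and propose keeping intermediate representations. We determine how many must be kept, for linear GCNs with binary labels and scalar Gaussian features. The goal is to match, with vanishing loss, the AUROC that each depth up to $L$ attains with margin $\gamma\to0$. On regular graphs with balanced classes, the answer is
$$\left(\frac4{\pi^2}+o(1)\right)\ln L\,\ln\frac1\gamma,$$
provided each logarithm is subexponential in the other. Geometrically spaced layers achieve this number. No linear encoder shared across time does better, even with a different nonlinear readout at every timestep. The lower bound holds on a random dynamic graph whose dynamic and static homophily stay within $o(1)$ of any prescribed level in $[1/2,1)$. For all depths on all undirected graphs with at most $n$ nodes, at inverse-polynomial margin, the answer is $\Theta(\log^2n)$.

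## 1 INTRODUCTION

Graph neural networks (GNNs) perform best at different depths on different graphs. A standard remedy is to keep the representations of several layers and let a classifier combine them (Xu et al., 2018; Zhu et al., 2020; Frasca et al., 2020). This is especially attractive on dynamic graphs, where one architecture must serve every snapshot. Ito, Koutra and Wiens (2025) study this setting through *dynamic homophily*, which compares future labels with the current labels of neighbors. They describe every depth of a linear GCN by two homophily levels, and they recommend combining intermediate layers so that a model can follow a changing graph.

Their work leaves open how compact such a model can be. If two numbers describe a snapshot, a few layers or a few trained filters might suffice while those numbers stay fixed. At the other extreme, every layer might be needed.

We answer this question in their feature model. We ask a model to match the AUROC of each depth $l\le L$, where depth $l$ receives credit for the pairs it ranks correctly with margin $\gamma$. Our contributions are as follows.

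- **A Sharp Lower Bound.** Let $\gamma\to0$, with $\ln L$ and $\ln(1/\gamma)$ subexponential in each other. A linear encoder shared across time needs $(4/\pi^2-o(1))\ln L\ln(1/\gamma)$ channels for vanishing loss, even on regular graphs whose homophily is asymptotically constant. When $L\le\frac13\ln(1/\gamma)$, it needs $(1-o(1))L$ channels.
- **An Optimal Design.** On regular graphs with balanced classes, an explicit set of geometrically spaced layers matches the constant $4/\pi^2$. On arbitrary undirected graphs, $\Theta(\log^2n)$ channels are necessary and sufficient for all depths at inverse-polynomial margin.
- **Combining Versus Selecting.** When $L\le\gamma^{-1/2}$, any one of the first $L$ layers can be the only one whose AUROC differs from chance. Selecting a layer can therefore require all $L$ of them where combining requires $O(\log^2L)$.

## 2 PRELIMINARIES

We first fix notation and recall linear GCNs and dynamic homophily. We then describe the models to which our bounds apply.

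### 2.1 Notation

At time $t$, a dynamic graph has a simple undirected graph with adjacency matrix $\mathbf A_t$, features $\mathbf x_t\in\mathbb R^n$ and labels $\mathbf y_t\in\{\pm1\}^n$. The task is to predict $\mathbf y_{t+1}$. We call $(\mathbf A_t,\mathbf y_t,\mathbf y_{t+1})$ a *snapshot*. Its future classes $V_{t+1}^+$ and $V_{t+1}^-$ are assumed nonempty, and they are *balanced* if they have equal size.

Node $i$ has degree $d_t(i)$, and $\hat{\mathcal N}_t(i)$ is its neighborhood including $i$. The *degree ratio* is $\kappa=\max_i(d_t(i)+1)/\min_i(d_t(i)+1)$.

### 2.2 Linear GCNs and Dynamic Homophily

Let $\mathbf P_t$ be the matrix that averages over $\hat{\mathcal N}_t(i)$ in row $i$. Layer $l\ge1$ of a linear GCN is $\mathbf h_t^{(l)}=\mathbf P_t^l\mathbf x_t$. The dynamic homophily levels of Ito et al. (2025) are
$$h_t^\pm=\mathbb P\big(y_t(j)=y_{t+1}(i)\ \big|\ j\in\hat{\mathcal N}_t(i),\ y_{t+1}(i)=\pm1\big).$$
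Static homophily $h_t^S$ is the fraction of edges whose endpoints have equal current labels. We evaluate these only on regular graphs, where averaging over edges and averaging over nodes agree.

### 2.3 Our Problem Setting: Encoders Shared Across Time

An *encoder* computes a representation of each node from the structure and features of its connected component at time $t$. It ignores node names, and it uses the same rule at every timestep.

An encoder is *linear with $K$ channels* if node $i$ receives $\mathbf W_i\mathbf x_t$, where $\mathbf W_i\in\mathbb R^{K\times n}$ may depend on the structure and on $i$. Keeping $K$ layers is one example. Any bank of $K$ polynomial graph filters is another, whatever its degree and however it was trained.

A *readout* is any measurable function from representations to real scores. It may change at every timestep. It may depend on the distribution of the dynamic graph, but not on the test graph drawn from that distribution. Thus only the information that is kept must be fixed in advance.

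## 3 THEORETICAL ANALYSIS

We begin by defining what it means to match every depth. We then state the upper and lower bounds and their consequences.

### 3.1 Setup

**Assumptions.** Features are $\mathbf x_t=\mu\mathbf y_t+\sigma\boldsymbol\xi_t$, where $\boldsymbol\xi_t$ is a standard Gaussian vector independent of the graph and labels. The constants $\mu,\sigma>0$ are fixed and scaled so that $\mu^2+\sigma^2=1$.

For scores $f$, let $\mathrm{AUC}_t(f)$ be the fraction of pairs $(i,j)\in V_{t+1}^+\times V_{t+1}^-$ with $f(i)>f(j)$, counting ties as one half. Let $\mathrm{AUC}_t^\gamma(f)$ be the fraction with $f(i)-f(j)>\gamma$.

**Definition 3.1.** An encoder *covers* a set of depths on a class of snapshots, with margin $\gamma$ and loss $\varepsilon$, if the following holds. For every distribution on the class and every depth $l$ in the set, some readout gives scores $f$ with
$$\mathbb E\,\mathrm{AUC}_t(f)\ge\mathbb E\,\mathrm{AUC}_t^\gamma(\mathbf h_t^{(l)})-\varepsilon .$$

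An inverse-polynomial margin matters only when representations have nearly collapsed. Given the snapshot, $\mathbf h_t^{(l)}(i)-\mathbf h_t^{(l)}(j)$ is Gaussian. If its standard deviation is at least $n^{-c}$ for all such pairs, then margin $n^{-c-1}$ changes the expected AUROC by at most $1/n$.

### 3.2 Main Results

Our first result gives one set of layers that works for all graphs.

**Theorem 3.2.** *Let $L\to\infty$ and $\delta\to0$. There are a set $S$ of depths and real coefficients $c_{l,s}$, depending only on $L$ and $\delta$, with*
$$|S|\le\left(\frac4{\pi^2}+o(1)\right)\ln L\,\ln\frac1\delta,\qquad\max S\le3L\sqrt{\ln L},$$
*such that for every snapshot, every $1\le l\le L$ and every $\gamma>0$,*
$$\mathbb E\,\mathrm{AUC}_t\Big(\sum_{s\in S}c_{l,s}\mathbf h_t^{(s)}\Big)\ge\mathbb E\,\mathrm{AUC}_t^\gamma(\mathbf h_t^{(l)})-\frac{4\kappa\delta^2}{\gamma^2p(1-p)},$$
*where $p=|V_{t+1}^+|/n$.*

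The proof is in Appendix A.1. After a short initial run of layers, $S$ contains one odd and one even depth from each interval of a geometric grid.

Our main result shows that this design is optimal. Put
$$Q=\frac4{\pi^2}\ln L\,\ln\frac1\gamma .$$
We let $\gamma\to0$ with $L=L(\gamma)$ in one of two regimes:

- *Shallow:* $1\le L\le\frac13\ln(1/\gamma)$.
- *Deep:* $\ln\ln(1/\gamma)=o(\ln L)$ and $\ln\ln L=o(\ln(1/\gamma))$.

The deep regime includes $L=\lfloor\gamma^{-c}\rfloor$ for every fixed $c>0$.

**Theorem 3.3.** *Fix $h\in[1/2,1)$. In either regime there are distinct depths $l_1,\dots,l_T\le L$ and a random dynamic graph with $T$ snapshots, where $T=L$ in the shallow regime and $T=(1-o(1))Q$ in the deep regime. The snapshots are regular, have balanced classes and at most $L/\gamma^3$ nodes, and satisfy the following.*

*(a) With probability $1-o(1)$, all of $h_t^+,h_t^-,h_t^S$ for $1\le t\le T$ are within $o(1)$ of $h$.*

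*(b) For every $t$, $\ \mathbb E\,\mathrm{AUC}_t^\gamma(\mathbf h_t^{(l_t)})=1-o(1)$.*

*(c) For every linear encoder with $K\le T$ channels and every sequence of readouts, the resulting scores $f_t$ satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{AUC}_t(f_t)\le1-2(1-h)^2\Big(1-\sqrt{K/T}\Big)^2+o(1).$$
*The same bound holds for every encoder, linear or not, with at most $2^{K/2}$ possible outputs. The error terms are uniform in $t$, the encoder and the readouts.*

The proof is in Appendices A.2–A.4. Each snapshot is solved almost perfectly by a single layer, and the homophily levels are asymptotically the same throughout. Nevertheless, no shared linear encoder with substantially fewer than $T$ channels keeps up. At $h=1/2$, one with $o(T)$ channels is at chance on average. In the deep regime, this applies to the dyadic depths $1,2,4,\dots$ used in diffusion scattering (Gama et al., 2019).

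Together, the two theorems determine the required number of channels.

**Corollary 3.4.**

*(i) Consider regular snapshots with balanced classes in the deep regime. Keeping $(1+o(1))Q$ layers covers the depths $1,\dots,L$ with margin $\gamma$ and loss $o(1)$. A linear encoder that covers them with loss $\varepsilon<1/2$ has at least $\big((1-\sqrt{2\varepsilon})^2-o(1)\big)Q$ channels.*

*(ii) Fix $c>0$ and $\varepsilon\in(0,1/2)$, and consider all snapshots with at most $n$ nodes. The fewest channels with which a linear encoder covers all depths $l\ge1$, with margin $n^{-c}$ and loss $\varepsilon$, is $\Theta(\log^2n)$. A fixed set of layers attains this order.*

The proof is in Appendix A.5. By (i), at vanishing loss, trained filters cannot improve on geometrically spaced layers in the worst case, even by a constant factor. Our last result shows that it is essential to combine the layers.

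**Proposition 3.5.** *Let $\gamma\to0$ and $1\le l_0\le L\le\gamma^{-1/2}$. There is a random regular snapshot with balanced classes and at most $L/\gamma^3$ nodes such that $\mathbb E\,\mathrm{AUC}_t^\gamma(\mathbf h_t^{(l_0)})=1-o(1)$, while $\mathbb E\,\mathrm{AUC}_t(\mathbf h_t^{(l)})=\frac12+o(1)$ for every other $l\in\{1,\dots,L\}$.*

The proof is in Appendix A.6. A model that uses one of its first $L$ layers as the score must therefore keep all of them.

## 4 DISCUSSION AND CONCLUSION

We have determined the worst-case cost of the design proposed by Ito et al. (2025), and shown that holding dynamic homophily fixed in $[1/2,1)$ does not reduce it. We use their model but none of their theorems. On our example with $h=1/2$, the AUROC bound in their Theorem 3.4 evaluates to $1/2+o(1)$. Theorem 3.3(b) therefore shows that their bound needs further assumptions on the graph.

Other analyses of depth work in block models (Wu et al., 2023; Baranwal, 2026) or bound performance through higher-order homophily (Rubin et al., 2025). Wang and Zhang (2022) prove universality of linear spectral GNNs fitted to a given graph. Loukas (2020) proves depth–width lower bounds for combinatorial tasks. These results do not determine how many channels must be shared across tasks.

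The closest quantitative result is from numerical linear algebra. Beckermann and Townsend (2017) bound the $\delta$-rank of Hermitian Krylov matrices and real Vandermonde matrices with $L$ columns by $(8/\pi^2+o(1))\ln L\ln(1/\delta)$. They measure error in relative spectral norm, so the constants are not directly comparable, but the order of growth in Theorem 3.2 is already there.

Our analytic tools are also classical. Lemma A.1 is a Blaschke-product estimate from Müntz approximation (see Borwein and Erdélyi, 1995). Geometric spacing goes back to Newman (1964), and it underlies the resolution limits of Laplace inversion (Ostrowsky et al., 1981). Our contribution is the matching lower bound for classification. It requires realizing the extremal functions with simple graphs and binary labels, at almost every node at once, and then ruling out all linear encoders and all readouts.

Several questions remain. Our hard graphs have degree polynomial in $L/\gamma$ and are rewired between timesteps, so we do not settle bounded-degree or fixed graphs. Our upper bound needs a margin, and it does not address learning the readout. For nonlinear encoders, we prove only a lower bound on the number of bits.

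## A PROOFS OF MAIN RESULTS

Both bounds use the function
$$\psi(x)=\ln\coth(x/2)=2\sum_{j\ge1,\ j\text{ odd}}e^{-jx}/j .$$
It is positive, decreasing and convex on $(0,\infty)$. It satisfies
$$\int_0^\infty\psi=\frac{\pi^2}4,\qquad\frac{|a-a'|}{a+a'}=e^{-\psi(|\ln a-\ln a'|)}\quad\text{for distinct }a,a'>0.\tag{1}$$

### A.1 Geometrically Spaced Layers

**Lemma A.1.** *Let $l,s_1,\dots,s_k$ be distinct positive integers of the same parity. There are real $c_j$ such that*
$$\Big|\lambda^l-\sum_jc_j\lambda^{s_j}\Big|\le\prod_j\frac{|l-s_j|}{l+s_j}\qquad\text{for all }\lambda\in[-1,1].$$

*Proof.* Let
$$B(\zeta)=\prod_j\frac{\zeta-s_j}{\zeta+s_j},\qquad G(\zeta)=\frac{B(l)}{B(\zeta)}\cdot\frac{2l}{l^2-\zeta^2}.$$
In the right half-plane, $G$ has a simple pole at $l$ with residue $-1$, and simple poles at the $s_j$ with real residues $c_j$. Also $G(\zeta)=O(|\zeta|^{-2})$. For $u\ge0$, closing the contour to the right gives
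$$\frac1{2\pi}\int_{\mathbb R}G(\mathrm iv)e^{-\mathrm ivu}\,dv=e^{-lu}-\sum_jc_je^{-s_ju}.$$
Since $|B(\mathrm iv)|=1$ and $\int_{\mathbb R}2l/(l^2+v^2)\,dv=2\pi$, the left side has modulus at most $|B(l)|$. This proves the claim for $\lambda=e^{-u}\in(0,1]$. Continuity and parity give the rest. ∎

**Proof of Theorem 3.2.** Put
$$C=\sqrt{\ln L},\qquad\Delta_0=\frac{\pi^2}{2\ln(1/\delta)},\qquad\Delta=\frac2{\ln(1/\delta)}\int_{2\Delta_0}^{\ln C}\psi .$$
By (1), $\Delta\le\Delta_0$ and $\Delta=(1-o(1))\Delta_0$.

Let $S$ contain all depths up to $\min(L,2C/\Delta)$. For every $j\ge0$ with $e^{j\Delta}\le CL$, add the smallest odd and the smallest even integer in $I_j=[e^{j\Delta},e^{(j+1)\Delta})$, when they exist. Then $\max S\le3CL$ and
$$|S|\le\frac{2C}\Delta+\frac{2\ln(CL)}\Delta+2=\left(\frac4{\pi^2}+o(1)\right)\ln L\ln\frac1\delta .$$

If $l\in S$, use layer $l$ itself. Otherwise $2C/\Delta<l\le L$, and we let $I_j$ be the interval containing $l$. Put $r_0=\lfloor(\ln C)/\Delta\rfloor-1$.

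For $1\le r\le r_0$, the left endpoints of $I_{j-r}$ and $I_{j+r}$ lie in $[l/C,CL]$. Since $l/C>2/\Delta$, both intervals have length greater than 2. Each therefore contains a depth $s\in S$ with the parity of $l$, and $|\ln s-\ln l|\le(r+1)\Delta$. Moreover,
$$2\sum_{r=1}^{r_0}\psi((r+1)\Delta)\ge\frac2\Delta\int_{2\Delta}^{\ln C}\psi\ge\ln\frac1\delta .$$
By Lemma A.1 and (1), there are coefficients for which $q(\lambda)=\lambda^l-\sum_sc_{l,s}\lambda^s$ satisfies $|q|\le\delta$ on $[-1,1]$.

Conjugating $\mathbf P_t$ by $\mathrm{diag}(\sqrt{d_t(i)+1})$ gives a symmetric matrix with spectrum in $[-1,1]$. Hence $\|q(\mathbf P_t)\|_2\le\sqrt\kappa\,\delta$ and $\mathbb E\|q(\mathbf P_t)\mathbf x_t\|_2^2\le\kappa\delta^2n$.

Call a node *bad* if its entry of $q(\mathbf P_t)\mathbf x_t$ exceeds $\gamma/2$ in absolute value. The expected number of bad nodes is at most $4\kappa\delta^2n/\gamma^2$. So the expected fraction of pairs containing a bad node is at most $4\kappa\delta^2/(\gamma^2p(1-p))$. Every other pair that layer $l$ ranks correctly with margin $\gamma$ remains correctly ranked. ∎

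### A.2 Signals That Different Depths Read Independently

The proof of Theorem 3.3 has three steps. We first build functions of the depth, each of which dominates the others at its own depths. We then realize them as responses of a regular graph, with independent Gaussian amplitudes. Finally, we show that $K$ channels retain at most $K$ dimensions of these amplitudes.

Write $b=\ln(1/\gamma)$. Set $H=\lceil b\rceil$ in the shallow regime and $H=\lceil Q\rceil$ in the deep regime. In both, $H\to\infty$, $\ln H=o(b)$ and $\max(b,\ln L)\le H$. In the deep regime, also $\ln H=o(\ln L)$. Throughout, $\gamma$ is sufficiently small.

**Lemma A.2.** *Let $a_1,\dots,a_k\in[1,L]$ be distinct, and define*
$$G_s(\zeta)=\frac{2a_s}{\zeta+a_s}\prod_{j\ne s}\frac{\zeta-a_j}{\zeta+a_j}.$$
*There is a real function $g_s$ with $\int_0^\infty|g_s|\le2k\ln L+5k$ such that $G_s(\zeta)=\int_0^\infty g_s(u)e^{-\zeta u}\,du$ whenever $\operatorname{Re}\zeta\ge0$.*

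*Proof.* These are rescaled Takenaka–Malmquist functions. Partial fractions give the representation, with $g_s$ a real combination of the functions $e^{-a_ju}$. By the product rule,
$$|G_s'(\mathrm iv)|\le4\sum_j\frac{a_j}{v^2+a_j^2}.$$
The right side is at most $4k$ and has integral $4\pi k$. Fourier inversion and Plancherel's theorem now give
$$|ug_s(u)|\le2k,\qquad\int_0^\infty u^2g_s^2\le8k^2,\qquad\int_0^\infty g_s^2=2a_s\le2L.$$
The first bound gives $\int_{1/L}^1|g_s|\le2k\ln L$. By Cauchy–Schwarz, the other two give $\int_1^\infty|g_s|\le\sqrt8\,k$ and $\int_0^{1/L}|g_s|\le\sqrt2$. ∎

**Lemma A.3.** *There are a set $\mathcal D\subseteq\{1,\dots,L\}$ of size $T\le H$, with $T$ as in Theorem 3.3, numbers $0\le\lambda_1\le\dots\le\lambda_M\le1$ with $M\le2H^2$, and $k\le H$ functions*
$$F_s(l)=\sum_{r=1}^M\alpha_{s,r}\lambda_r^l,\qquad\sum_r|\alpha_{s,r}|\le1,$$
*with the following property. Each $l\in\mathcal D$ has an index $s(l)$ such that:*

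*(i) the map $l\mapsto(s(l),\ l\bmod2)$ is injective on $\mathcal D$;*

*(ii) $|F_{s(l)}(l)|\ge H^8\gamma$;*

*(iii) $\sum_{j\ne s(l)}F_j(l)^2\le(64/H)\,F_{s(l)}(l)^2$.*

*Proof.* We first choose the $a_s$ so that the functions $G_s$ satisfy (i), (iii) and $|G_{s(l)}(l)|\ge7H^{10}\gamma$.

*Shallow regime.* Take $k=L$, $a_s=s$, $\mathcal D=\{1,\dots,L\}$ and $s(l)=l$. Then $G_j(l)=0$ for $j\ne l$. Bounding a trinomial coefficient gives
$$|G_l(l)|=\frac{2\,l!\,l!\,(L-l)!}{(L+l)!}\ge3^{-(L+l)}\ge9^{-L}\ge\gamma^{3/4}\ge7H^{10}\gamma .$$

*Deep regime.* Take
$$\Delta=\frac{\pi^2}{2(b-11\ln H)},\qquad a_s=H^2e^{(s-1)\Delta},$$
and note that $1/H\le\Delta\le1$. Let $k$ be the largest index with $a_k+2\le L$. For each $s\le k$, put the depths $\lceil a_s\rceil$ and $\lceil a_s\rceil+1$ in $\mathcal D$ and give them index $s$.

If $s=s(l)$, then $0\le\ln(l/a_s)<2/H^2\le\Delta/2$. So these $2k$ depths are distinct, and (i) holds. Also $T=2k\le2(\ln L)/\Delta\le H$ and $T=(1-o(1))Q$.

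For $j\ne s$ we have $|\ln l-\ln a_j|\ge(|j-s|-\frac12)\Delta$. Convexity of $\psi$ gives $\sum_{r\ge1}\psi((r-\frac12)\Delta)\le\Delta^{-1}\int_0^\infty\psi$. By (1),
$$|G_s(l)|\ge\tfrac12e^{-\pi^2/(2\Delta)}=\tfrac12H^{11}\gamma\ge7H^{10}\gamma .$$
Also $|l-a_j|/a_j\ge1-e^{-\Delta/2}\ge\Delta/4$, so
$$\left|\frac{G_j(l)}{G_s(l)}\right|=\frac{a_j\,|l-a_s|}{a_s\,|l-a_j|}\le\frac8{\Delta H^2}\le\frac8H .$$
Summing squares over $j\neq s$ gives (iii).

*Reduction to finite sums.* Lemma A.2 gives $\int|g_s|\le7H^2$. Hence the vector $(G_s(l)/(7H^2))_{l\in\mathcal D}$ lies in the convex hull of the compact set
$$\{\pm(\lambda^l)_{l\in\mathcal D}:0\le\lambda\le1\}\subset\mathbb R^T .$$
By Carathéodory's theorem, it is a convex combination of $T+1$ points of this set. This defines $F_s$, with $F_s=G_s/(7H^2)$ on $\mathcal D$. Collecting the points for all $s$ gives $M\le k(T+1)\le2H^2$. ∎

### A.3 The Dynamic Graph

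**A matrix with prescribed eigenvalues.** Let $N=H^3+M\le2H^3$. Call the first $H^3$ coordinates of $\mathbb R^N$ *targets*. For $0\le j\le M$, let $\mathbf E_j$ replace the first $H^3+j$ coordinates by their average and fix the rest. With $\lambda_0=0$ and $\lambda_{M+1}=1$, define the symmetric stochastic matrix
$$\mathbf R=\sum_{j=0}^M(\lambda_{j+1}-\lambda_j)\mathbf E_j .$$

Let $\boldsymbol\phi_r$ be the Helmert vector with 1 in the first $H^3+r-1$ coordinates, $-(H^3+r-1)$ in the next, and 0 afterwards. Then $\mathbf E_j\boldsymbol\phi_r=\boldsymbol\phi_r$ for $j<r$, and $\mathbf E_j\boldsymbol\phi_r=0$ for $j\ge r$. Hence $\mathbf R\boldsymbol\phi_r=\lambda_r\boldsymbol\phi_r$. The vectors $\mathbf v_s=\sum_r\alpha_{s,r}\boldsymbol\phi_r$ therefore satisfy
$$\|\mathbf v_s\|_\infty\le2H^3,\qquad(\mathbf R^l\mathbf v_s)(a)=F_s(l)\quad\text{for every target }a\text{ and every }l\ge1.\tag{2}$$

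**A regular graph.** Let $m=\lceil LN/\gamma^2\rceil$. Round the off-diagonal entries of $m\mathbf R$ down, and adjust the diagonal so that every row sums to $m$. The result $\widetilde{\mathbf R}$ is symmetric, with integer entries in $[0,m]$.

The graph $\Gamma$ has two sides $e\in\{0,1\}$, each consisting of $N$ cells of $m$ nodes. Join cell $a$ of side 0 to cell $a'$ of side 1 by an $\widetilde{\mathbf R}_{aa'}$-regular bipartite graph. Then $\Gamma$ is simple and $m$-regular. Nodes in target cells are *target nodes*. They form at least a $1-2/H$ fraction of $\Gamma$.

Let $\mathbf J$ swap the two sides. On vectors that are constant on cells, mean aggregation acts as $(\mathbf I+\mathbf J\otimes\widetilde{\mathbf R})/(m+1)$. In the maximum absolute row sum norm, this differs from $\mathbf J\otimes\mathbf R$ by at most $2(N-1)/m+2/(m+1)\le2N/m$. Both matrices are stochastic, so for $l\le L$ their $l$-th powers differ by at most
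$$2NL/m\le\gamma.\tag{3}$$

**Labels on $\Gamma$.** Draw $2k$ independent standard Gaussians $\mathbf z=(z_{s,e})$, reading the second index modulo 2. Put $\tau=H^{-7}$. Let $\bar{\boldsymbol\theta}(\mathbf z)$ be the vector that is constant on cells and given by $\tau\sum_sz_{s,e}\mathbf v_s$ on side $e$.

Set $\boldsymbol\theta=\bar{\boldsymbol\theta}(\mathbf z)$ if $\|\mathbf z\|_\infty\le H$, an event of probability $1-o(1)$. Otherwise set $\boldsymbol\theta=0$. By (2), $\|\boldsymbol\theta\|_\infty\le2/H^2$.

Given $\mathbf z$, draw independent current labels $y(i)\in\{\pm1\}$ with means $\theta(i)$. Enumerate $\mathcal D$ as $l_1,\dots,l_T$. At time $t$, a node on side $e$ has future label
$$\operatorname{sign}\big(F_{s(l_t)}(l_t)\,z_{s(l_t),\,e+l_t}\big).\tag{4}$$
Negating $\mathbf z$ and all current and future labels preserves their joint law.

**Snapshots.** Snapshot $t$ contains $H$ independent labeled copies of $\Gamma$. Each has a *twin*: a further copy with $\mathbf z$ and all labels negated, and with its own feature noise. These components contain $n_1=4HNm$ nodes.

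Put $\omega=2(1-h)$. For each sign, add $\lfloor n_1(1-\omega)/(2\omega(m+1))\rfloor$ cliques on $m+1$ nodes whose current and future labels all have that sign.

The snapshot is $m$-regular, and both its current and its future labels are exactly balanced. The copies of $\Gamma$ make up a deterministic fraction $\omega'=\omega+o(1)$ of each class. The number of nodes is $O(H^7L/\gamma^2)$, which is at most $L/\gamma^3$.

Draw the $T$ snapshots independently. Since all labelings are balanced, we can successively rename the nodes of snapshot $t+1$ so that its current labels equal the future labels of snapshot $t$. This produces a dynamic graph. Renaming affects neither homophily nor the AUROC of any encoder and readout, so we may analyze each snapshot separately.

**Proof of Theorem 3.3(a).** Condition on the Gaussian amplitudes. For a node in a copy of $\Gamma$, Hoeffding's inequality shows that the mean current label over $\hat{\mathcal N}_t(i)$ has absolute value at most $2/H^2+\sqrt\gamma$, except with probability $2e^{-m\gamma/2}\le2e^{-L/(2\gamma)}$.

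Take a union bound over at most $HL/\gamma^3$ node–time pairs. With probability $1-o(1)$, all these nodes have local dynamic and static homophily $\frac12+o(1)$. Clique nodes have local homophily 1. Each level is therefore $\omega/2+1-\omega+o(1)=h+o(1)$. ∎

**Proof of Theorem 3.3(b).** Given $\mathbf z$, the features in one copy of $\Gamma$ are independent, with means $\mu\theta(i)$ and variances at most 1. For $l\ge1$, each row of $\mathbf P_t^l$ sums to 1 and has entries at most $1/(m+1)$. So $\mathbf h_t^{(l)}(i)$ has conditional variance at most $1/m\le\gamma^2$.

Combining this with (2) and (3), a target node on side $e$ satisfies
$$\mathbf h_t^{(l)}(i)=\mu\tau\sum_sF_s(l)\,z_{s,e+l}+O_{\mathbb P}(\gamma),\tag{5}$$
uniformly in $i$ and $1\le l\le L$.

Take $l=l_t$ and $\beta=\mu\tau|F_{s(l)}(l)|$. By Lemma A.3(ii), $\beta\ge\mu H\gamma$. By (4), (5) and Lemma A.3(iii),
$$y_{t+1}(i)\,\mathbf h_t^{(l)}(i)=\beta\big(|z_{s(l),e+l}|+o_{\mathbb P}(1)\big).$$
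This exceeds $\gamma$ with probability $1-o(1)$. For a clique node, the same product is $\mu+O_{\mathbb P}(\gamma)$. The remaining nodes form an $o(1)$ fraction, and the classes are balanced, so (b) follows. ∎

### A.4 The Limit on Shared Encoders

Fix an encoder, and let $X_i$ be the representation of node $i$ of $\Gamma$. The law of $(\mathbf z,X_i)$ does not depend on $t$. For a coordinate $c$ of $\mathbf z$, let $\eta(i,c)$ be the total variation distance between the laws of $X_i$ given $z_c>0$ and given $z_c<0$.

**Lemma A.4.** *For either kind of encoder in Theorem 3.3(c), every node $i$ and every set $\mathcal C$ of $T$ coordinates,*
$$\frac1T\sum_{c\in\mathcal C}\eta(i,c)\le\sqrt{K/T}+o(1),$$
*uniformly in the encoder, $i$ and $\mathcal C$.*

*Proof.* First let $X_i=\mathbf W\mathbf x$. Replacing the rows of $\mathbf W$ by an orthonormal basis of their span loses no information. We may thus assume that $\mathbf W$ has at most $K$ rows and that they are orthonormal.

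We begin by separating the label noise from $\mathbf z$. Take independent $U_j$, uniform on $[-1,1]$, and set
$$y(j)=\operatorname{sign}(\theta(j)-U_j),\qquad y^0(j)=\operatorname{sign}(-U_j).$$
Then $\mathbf y$ has the required law, and $\mathbf y^0$ is independent of $\mathbf z$. Given $\mathbf z$, the differences $y(j)-y^0(j)$ are independent, with mean $\theta(j)$ and second moment $2|\theta(j)|\le4/H^2$. Since $K\le H$,
$$\mathbb E\|\mathbf W(\mathbf y-\mathbf y^0-\boldsymbol\theta)\|_2^2\le4K/H^2\le4/H.$$

Define $X'=\mathbf W(\mu\bar{\boldsymbol\theta}(\mathbf z)+\mu\mathbf y^0+\sigma\boldsymbol\xi)$. Given $\mathbf z$ and the $U_j$, both $X_i$ and $X'$ are Gaussian with covariance $\sigma^2\mathbf I$. Two such Gaussians whose means are at distance $D$ have total variation distance at most $D/(2\sigma)$. Hence the distance between the laws of $(\mathbf z,X_i)$ and $(\mathbf z,X')$ is at most
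$$\frac\mu{\sigma\sqrt H}+\mathbb P(\|\mathbf z\|_\infty>H)=o(1).$$
Conditioning on the sign of $z_c$ at most doubles this distance.

Let $\Pi$ be the orthogonal projection onto the row space of the linear map $\mathbf z\mapsto\mathbf W\bar{\boldsymbol\theta}(\mathbf z)$. It has rank at most $K$. The vector $X'$ is a function of $\Pi\mathbf z$ and of noise independent of $\mathbf z$. By data processing,
$$\eta(i,c)\le\mathbb E\big|\mathbb E[\operatorname{sign}z_c\mid\Pi\mathbf z]\big|+o(1).$$

Now $z_c$ is the sum of $(\Pi\mathbf z)_c$, which has variance $\Pi_{cc}$, and a centered Gaussian independent of $\Pi\mathbf z$. The expectation above therefore equals $\mathbb E[\operatorname{sign}z_c\cdot\operatorname{sign}(\Pi\mathbf z)_c]$. By Sheppard's formula, this is
$$\frac2\pi\arcsin\sqrt{\Pi_{cc}}\le\sqrt{\Pi_{cc}}.$$
Since $\sum_c\Pi_{cc}\le K$, Cauchy–Schwarz proves the linear case.

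Next suppose that $X_i$ takes at most $2^{K/2}$ values. The signs of the $z_c$ are independent, so their mutual informations with $X_i$ satisfy $\sum_cI(\operatorname{sign}z_c;X_i)\le(K/2)\ln2$. Pinsker's inequality gives $I(\operatorname{sign}z_c;X_i)\ge\eta(i,c)^2/2$. Thus $\sum_c\eta(i,c)^2\le K$, and Cauchy–Schwarz applies again. ∎

**Proof of Theorem 3.3(c).** Let $c(i,t)$ be the coordinate that determines the label (4) of node $i$ at time $t$. Let $\eta_t$ be the average of $\eta(i,c(i,t))$ over the nodes of $\Gamma$. By Lemma A.3(i), the coordinates $c(i,1),\dots,c(i,T)$ are distinct for each $i$. Lemma A.4 gives
$$\frac1T\sum_t\eta_t\le\sqrt{K/T}+o(1).\tag{6}$$

A uniform node of $V_{t+1}^\pm$ can be sampled as follows. With probability $1-\omega'$, choose a uniform node from the cliques of that sign. Otherwise choose a twin pair and a node $i$ of $\Gamma$ uniformly, and take the unique copy of $i$ in that pair with the required future label. By the symmetry noted after (4), its representation has the law of $X_i$ conditioned on that label.

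Let $\nu^\pm$ be the resulting laws of the representation. By convexity, their total variation distance is at most $1-\omega'+\omega'\eta_t$. So they share a common part of mass $q_t\ge\omega'(1-\eta_t)$.

Independent draws from $\nu^+$ and $\nu^-$ both come from the common part with probability $q_t^2$. On that event, every readout earns expected credit $\frac12$. Its total expected credit is therefore at most $1-q_t^2/2$. This standard bound on AUROC also appears in Sadasivan et al. (2023).

In our snapshot, the two sampled nodes lie in the same twin pair with probability at most $1/H$. For all other sampling choices, their representations are independent. Their joint law is thus within $1/H$ of $\nu^+\otimes\nu^-$, and
$$\mathbb E\,\mathrm{AUC}_t(f_t)\le1-\tfrac12\,\omega'^2(1-\eta_t)^2+1/H.$$
Average over $t$, and use convexity of the square together with (6). Since $\omega'^2/2=2(1-h)^2+o(1)$, this proves (c). ∎

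### A.5 The Number of Channels

**Proof of Corollary 3.4(i).** Apply Theorem 3.2 with $\kappa=1$, $p=1/2$ and $\delta=\gamma/b$. It uses at most $(1+o(1))Q$ layers and has loss $16/b^2=o(1)$.

Conversely, suppose a linear encoder with $K\le T$ channels has loss $\varepsilon$. Apply Definition 3.1 to each snapshot distribution of Theorem 3.3 with $h=1/2$. Parts (b) and (c) give $\varepsilon\ge\frac12(1-\sqrt{K/T})^2-o(1)$, which rearranges to the claim. If $K>T$, the claim is immediate. ∎

**Proof of Corollary 3.4(ii).** For the lower bound, let $c'=\min(c,1/4)$, $\gamma=n^{-c'}$ and $L=\lfloor n^{c'}\rfloor$. The snapshots of Theorem 3.3 then have at most $n$ nodes, and $\gamma\ge n^{-c}$. The argument for (i) gives $\Omega(\log^2n)$ channels.

For the upper bound, we recall why every eigenvalue $\lambda\ne1$ of $\mathbf P_t$ has $|\lambda|\le1-n^{-3}$. Scale an eigenvector $f$ so that $\max_i|f(i)|=1$. It has weighted mean zero on every component, so it changes sign in a component where the maximum is attained. Cauchy–Schwarz along a path gives
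$$1-\lambda=\frac{\sum_{\text{edges }ij}(f(i)-f(j))^2}{\sum_i(d_t(i)+1)f(i)^2}\ge\frac{1/n}{n^2}.$$
The diagonal entries of $\mathbf P_t$ are at least $1/n$, so also $\lambda\ge-1+2/n$.

Apply Theorem 3.2 with $L=n^4$ and $\delta=n^{-c-2}$, which uses $O(\log^2n)$ layers. For $l>L$, use the coefficients of depth $L$. On the spectrum, $|\lambda^l-\lambda^L|\le2e^{-n}\le\delta$, so the proof of Theorem 3.2 applies with $2\delta$ in place of $\delta$. Since $\kappa\le n$ and $p(1-p)\ge1/(2n)$, the loss is at most $32/n^2$. ∎

### A.6 Selecting a Single Layer

**Proof of Proposition 3.5.** Take $H=\lceil b\rceil$, $\mathcal D=\{l_0\}$, $s(l_0)=1$, $\lambda_1=2^{-1/l_0}$ and $\lambda_2=1$. Define
$$F_1(l)=H^8\gamma,\qquad F_2(l)=\tfrac12\big(\lambda_1^l-\tfrac12\big).$$
Since $F_2(l_0)=0$, these functions have the properties in Lemma A.3 with $T=1$ and $k=M=2$. Appendix A.3 uses only those properties, together with $H\to\infty$ and $\ln H=o(b)$. Applying it with $h=1/2$ gives a snapshot for which the claim about depth $l_0$ holds.

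For any other $l\le L$,
$$|F_2(l)|\ge\tfrac14\big(1-2^{-1/l_0}\big)\ge\frac1{8L}\ge\frac{\sqrt\gamma}8 .$$
By (5), a target node on side $e$ has score $\mu\tau F_2(l)\,(z_{2,e+l}+o_{\mathbb P}(1))$. Its future label depends only on $z_{1,e+l_0}$.

With probability $1-o(1)$, a random positive node and a random negative node are target nodes in different twin pairs. Their scores, divided by $\mu\tau F_2(l)$, therefore converge jointly in law to independent standard Gaussians. Hence the expected AUROC of depth $l$ tends to $\frac12$. ∎
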